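\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lt}{\mathcal L_2}

\title{Robust Event-Based Control under Frequency-Domain Uncertainties:\\
A Short Finite-Horizon Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits event-triggered output feedback for a linear plant with a stable, rational, norm-bounded additive or multiplicative uncertainty. A theorem of Zhang and Li says that any solution of an associated $H_\infty$ problem gives robust internal stability without Zeno behavior. We prove this for static and dynamic triggering by one finite-horizon inequality and the Cauchy criterion. No operator model of the samplers, interconnection theorem or inter-event time estimate is needed. The proof works under a weaker norm condition and allows feedthrough in the uncertainty. Two further claims of Zhang and Li are shown to be false: the necessity of the $H_\infty$ condition, and the absence of Zeno behavior under their mechanism based on integral quadratic constraints (IQCs). For that mechanism we prove stability of every non-Zeno solution, and we exclude Zeno behavior when the error filter is reset at each event.
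\end{abstract}

\section{Introduction}

A digital controller exchanges data with its plant only at isolated instants. In event-based control these instants are chosen online: new data are sent once the held values have drifted far enough from the true ones \cite{AB,Tabuada,HJT}. The analysis of such a loop must establish stability. It must also exclude Zeno behavior, that is, infinitely many events in a bounded time.

Output-based triggering is treated in \cite{DH}. In \cite{Girard} the threshold is given its own dynamics, and \cite{LJ} applies small-gain methods to nonlinear plants. Uncertainties described by transfer functions are considered in \cite{ZLL} for networks of integrators, and by Zhang and Li \cite{ZL} for general linear plants with a sampler on each side of the controller.

The main theorem of \cite{ZL} is its Theorem~2, which is completed by the Zeno statement in its Theorem~3. It reduces robust event-triggered stabilization to a standard $H_\infty$ synthesis problem. The proof represents the sampling errors as images of affine operators, transfers these operators to the frequency domain, bounds their gain and invokes the small gain theorem. Zeno behavior is excluded afterwards, by deriving a differential equation for the errors and estimating its solution. For the IQC-based mechanism, a variant of the IQC theorem of \cite{MR} is developed as well.

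The contribution of this paper is a proof without these constructions. It rests on two observations. First, on any interval where a solution exists, the signal $w$ formed by the sampling errors and the output of the uncertainty satisfies
\[
\|w\|_T\le\theta\|w\|_T+c,\qquad \theta<1 .
\]
The weights of the triggering rule are absorbed in the single number $\theta$, so that dynamic weights need no separate theory. Second, the sampling error is an increment of a signal which, by this bound, has a limit at any finite accumulation point of the events. Such increments cannot keep reaching a positive threshold. The only outside tool beyond elementary calculus and linear algebra is Plancherel's theorem. Finite horizons also remove a circularity in \cite{ZL}, where the stability proof integrates over $[0,\infty)$ and the Zeno proof then relies on stability.

We obtain the sufficiency part of \cite[Theorem~2]{ZL} and \cite[Theorem~3]{ZL} with the original constants, together with their multiplicative and dynamic versions. Two assertions of \cite{ZL} cannot be proved, because they are false. Theorem~2 there is worded as an equivalence, but its ``only if'' part fails for a first-order plant. Necessity does hold if all signals obeying the gain bound are admitted as errors (Proposition~\ref{prop}). The IQC-based mechanism of \cite[Algorithm~3]{ZL} can exhibit Zeno behavior, contrary to \cite[Theorem~8]{ZL}. Resetting its error filter at each event removes the defect (Theorem~\ref{thm:iqc}).

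The individual ingredients are not new. The closed-loop model and the idea of integrating the triggering inequality come from \cite{ZL}. Estimating truncated signals is the device behind the small gain theorem itself \cite{Zames,DV}. The two inequalities for the dynamic threshold follow \cite{Girard} and \cite[Theorem~7]{ZL}. Zeno behavior has been excluded by continuity at the accumulation time for a wave equation in \cite[Theorem~2]{BMTV}, and for observer-based control of semigroups in \cite[Section~3.4]{BBELL}. The latter is the closest precedent for our second observation. What is shown here is that these elementary steps are enough for the uncertain loop of \cite{ZL}.

Section~\ref{s2} records the one fact about linear systems that is used, and Section~\ref{s3} describes the loop. The main theorem is proved in Section~\ref{s4}. Sections~\ref{s5} and~\ref{s6} treat dynamic and IQC-based triggering. Section~\ref{s7} gives the counterexamples, and Section~\ref{s8} concludes.

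\section{Mathematical Preliminaries}\label{s2}

We write $|\cdot|$ for the Euclidean norm, $(a,b)$ for a stacked vector and $\rho(\cdot)$ for the spectral radius. For a signal $a$, let $\|a\|_T^2=\int_0^T|a|^2dt$, and let $\|a\|_2$ be its norm in $\Lt=\Lt[0,\infty)$. For a stable proper transfer matrix, $\|G\|_\infty$ is the maximum of the spectral norm of $G(j\omega)$ over $\omega\in[0,\infty]$.

\begin{lemma}\label{lem:gain}
Consider a finite-dimensional linear time-invariant system with Hurwitz state matrix, state $p$, inputs $a$ and $r\in\Lt$, and output $b$. Let $G$ be its transfer matrix from $a$ to $b$. There is a constant $c_0$, depending only on the system, such that
\[
\|b\|_T\le\|G\|_\infty\|a\|_T+c_0\bigl(|p(0)|+\|r\|_2\bigr)
\]
whenever $\|a\|_T<\infty$. If $a\in\Lt$, then $p\in\Lt$ and $p(t)\to0$.
\end{lemma}

\begin{proof}
Setting $a$ to zero after $T$ does not change $b$ on $[0,T]$. Plancherel's theorem then bounds the responses to $a$ and $r$, and the response to $p(0)$ decays exponentially. If $a\in\Lt$, the choices $b=p$ and $b=\dot p$ give $p,\dot p\in\Lt$. Thus $|p|^2$ and its derivative are integrable, so $|p|^2\to0$.
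\end{proof}

\section{Problem Formulation}\label{s3}

\subsection{Feedback Loop}

The plant, the uncertainty $\Delta$ and the controller $K$ are
\begin{equation}\label{loop}
\begin{aligned}
\dot x_p&=Ax_p+B(\hat u+r_1),& y&=Cx_p+d+r_2,\\
\dot\xi&=A_\Delta\xi+B_\Delta\lambda,& d&=C_\Delta\xi+D_\Delta\lambda,\\
\dot x_k&=A_kx_k+B_k(\hat y+r_3),\qquad& u&=C_kx_k+D_k(\hat y+r_3)+r_4 .
\end{aligned}
\end{equation}
Here $\hat y$ and $\hat u$ are the held values of $y$ and $u$. The uncertainty is \emph{admissible} if $A_\Delta$ is Hurwitz and $\|\Delta\|_\infty\le\eta$. It is \emph{additive} if $\lambda=\hat u+r_1$ and \emph{multiplicative} if $\lambda=Cx_p$.

The disturbance $r=(r_1,\dots,r_4)\in\Lt$ enters on both sides of both samplers. So that samples make sense, $r$ is right-continuous with finite left limits. The equations in \cite{ZL} are written for $r=0$. We display $r$ because internal stability is defined there through disturbances injected into the loop. Put
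\[
x=(x_p,x_k),\quad \zeta=(x,\xi),\quad v=(\hat y,\hat u),\quad
\epsilon=(\epsilon_y,\epsilon_u)=v-(y,u),\quad w=(\epsilon,d).
\]

\subsection{Event-Triggered Mechanism}

The output equations in \eqref{loop} have the form $(y,u)=Jv+h$, where $h$ is a fixed linear function of $(\zeta,r)$ and
\[
J=\begin{bmatrix}0&D_\Delta\\ D_k&0\end{bmatrix}\ \text{(additive)},\qquad
J=\begin{bmatrix}0&0\\ D_k&0\end{bmatrix}\ \text{(multiplicative)}.
\]
As in \cite{ZL}, the update at an event $t_i$ resets both errors to zero. This means $(I-J)v=h(t_i)$, which determines $v$ when $I-J$ is invertible. While this value is held,
\begin{equation}\label{incr}
\epsilon(t)=h(t_i)-h(t).
\end{equation}

The events are $t_0=0$ and $t_{i+1}=\inf\{t>t_i:f(t)\ge0\}$, where the triggering function $f$ is evaluated with $v$ held and $\inf\emptyset=\infty$. Hence $f<0$ between events. Every $f$ below is right-continuous. Therefore, if $f<0$ just after the update at $t_i$, then $t_{i+1}>t_i$, and if $t_{i+1}$ is finite, then $f(t_{i+1})\ge0$ before the update. Solving \eqref{loop} from one event to the next gives a unique solution on $[0,t_\infty)$, where $t_\infty=\sup_it_i$.

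\subsection{Control Objective}

\begin{definition}
A solution exhibits \emph{Zeno behavior} if $t_\infty<\infty$. It is \emph{stable} if $t_\infty=\infty$, the signals $\zeta,v,y,u,d$ belong to $\Lt$, and $\zeta(t)\to0$. The loop is \emph{robustly stabilized} if, for every admissible $\Delta$, every initial state and every disturbance, there is a unique solution and it is stable.
\end{definition}

Robust stabilization thus includes both internal stability and the absence of Zeno behavior.

\section{Robust Event-Triggered Stabilization}\label{s4}

\subsection{Additive and Multiplicative Uncertainties}

The static triggering function is
\begin{equation}\label{static}
f=|\epsilon|^2-|\bar v|^2-\mu e^{-\nu t},\qquad
\bar v=G_1v,\qquad G_1=\operatorname{diag}(\Omega_1,\Omega_2)^{1/2},
\end{equation}
with positive definite $\Omega_1,\Omega_2$ and $\mu,\nu>0$.

Substituting $v=(y,u)+\epsilon$ into \eqref{loop} shows that every solution satisfies
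\begin{equation}\label{cl}
\dot x=A_{cl}x+B_{cl}w+E_1r,\qquad v=C_{cl}x+D_{cl}w+E_2r,
\end{equation}
where $E_1,E_2$ are constant matrices and
\[
\left[\begin{array}{c|c}A_{cl}&B_{cl}\\ \hline C_{cl}&D_{cl}\end{array}\right]=
\left[\begin{array}{cc|ccc}
A+BD_kC&BC_k&BD_k&B&BD_k\\
B_kC&A_k&B_k&0&B_k\\ \hline
C&0&I&0&I\\
D_kC&C_k&D_k&I&D_k
\end{array}\right].
\]
The signal $\lambda$ is also an output of \eqref{cl}. Let $M$ and $M_\lambda$ be the transfer matrices from $w$ to $v$ and to $\lambda$. Our hypothesis is
\begin{equation}\label{hyp}
A_{cl}\ \text{is Hurwitz}\qquad\text{and}\qquad
\theta:=\left\|\begin{bmatrix}G_1M\\ \eta M_\lambda\end{bmatrix}\right\|_\infty<1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let the uncertainty be additive or multiplicative. If \eqref{hyp} holds, then the loop \eqref{loop} with the triggering function \eqref{static} is robustly stabilized.
\end{theorem}

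\begin{proof}
The matrix $I-J$ is invertible. This is clear in the multiplicative case. In the additive case $\eta D_k$ is a block of $\eta M_\lambda(\infty)$, so $\|D_\Delta D_k\|\le\eta\|D_k\|\le\theta<1$ and $\det(I-J)=\det(I-D_\Delta D_k)\ne0$.

Let $c$ denote finite constants that do not depend on $T$. We use three facts about the triggering rule.
\begin{itemize}
\item[(a)] $f<0$ just after each update.
\item[(b)] $\|\epsilon\|_T\le\|\bar v\|_T+c$ for all $T<t_\infty$.
\item[(c)] If $t_\infty<\infty$, then $m_i:=\sup_{t_i\le t\le t_{i+1}}|h(t)-h(t_i)|$ does not tend to zero.
\end{itemize}
Fact (a) holds because an update makes $\epsilon=0$. It implies that the events are strictly increasing. Integrating $f<0$ gives (b) with $c=\sqrt{\mu/\nu}$. Finally, $f(t_{i+1})\ge0$ and \eqref{incr} give $m_i^2\ge\mu e^{-\nu t_\infty}$, which proves (c).

\emph{Step 1: energy.} Let $T<t_\infty$. Lemma~\ref{lem:gain} gives $\|d\|_T\le\eta\|\lambda\|_T+c$. Combine this with (b) by the triangle inequality in $\mathbb R^2$, and then apply Lemma~\ref{lem:gain} to \eqref{cl} with output $(\bar v,\eta\lambda)$:
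\begin{equation}\label{key}
\|w\|_T\le\|(\bar v,\eta\lambda)\|_T+c\le\theta\|w\|_T+c .
\end{equation}
Only finitely many events precede $T$, so $\|w\|_T$ is finite, and hence $\|w\|_T\le c/(1-\theta)$. Thus $w$ is square integrable on $[0,t_\infty)$. By Lemma~\ref{lem:gain} so are $x$, $v$ and $\lambda$, and then also $\xi$.

\emph{Step 2: no Zeno behavior.} Suppose that $t_\infty<\infty$. By \eqref{loop}, $\dot\zeta$ is a linear function of $(\zeta,v,r)$, so it is integrable on $[0,t_\infty)$. Hence $\zeta$, and with it $h$, has a finite limit as $t\uparrow t_\infty$. Then $m_i\to0$, which contradicts (c).

\emph{Step 3: convergence.} Since $t_\infty=\infty$, Step 1 puts $\zeta$, $v$, $\lambda$, $w$ and $(y,u)=v-\epsilon$ in $\Lt$. The last part of Lemma~\ref{lem:gain} gives $x(t)\to0$ and $\xi(t)\to0$.
\end{proof}

The generalized plant $P_{add}$ of \cite{ZL} has state equation $\dot x_p=Ax_p+B(u+\epsilon_u)$, exogenous input $w$, control $u$, measurement $\hat y=Cx_p+\epsilon_y+d$ and performance output $v=(\hat y,u+\epsilon_u)$. To say that $K$ solves its $\gamma^{-1}$-suboptimal $H_\infty$ problem is to say that $A_{cl}$ is Hurwitz and $\gamma\|M\|_\infty<1$. Up to the order of the components, the plant $P_{mul}$ is the same system with performance output $(v,\lambda)$.\footnote{The $(3,3)$ block of $\hat D_{11}$ in \cite[Theorem~5]{ZL} is printed as $0$. Since the corresponding output is $\hat u=u+\epsilon_u$, we read it as $I$.}

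\begin{corollary}[{\cite[Theorem~2 (sufficiency) and Theorems~3, 5, 6]{ZL}}]\label{cor}
The loop with the triggering function \eqref{static} is robustly stabilized in each of the following cases.
\begin{itemize}
\item[(i)] The uncertainty is additive, and $K$ solves the $\gamma^{-1}$-suboptimal problem for $P_{add}$, where $\gamma^2=\max\{\rho(\Omega_1),\rho(\Omega_2+\eta^2I)\}$.
\item[(ii)] The uncertainty is multiplicative, and $K$ solves the $\hat\gamma^{-1}$-suboptimal problem for $P_{mul}$, where $\hat\gamma^2=\max\{\eta^2,\rho(\Omega_1),\rho(\Omega_2)\}$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $M_\lambda=[\,0\ \ I\,]M$ and $|G_1v|^2+\eta^2|\hat u|^2\le\gamma^2|v|^2$ for every vector $v=(\hat y,\hat u)$. Hence $\theta\le\gamma\|M\|_\infty<1$. In case (ii), the matrix $\operatorname{diag}(G_1,\eta I)$ has norm $\hat\gamma$, so $\theta\le\hat\gamma\|(M,M_\lambda)\|_\infty<1$.
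\end{proof}

\begin{remark}
The constant in \eqref{key} is at most a fixed multiple of $|\zeta(0)|+\|r\|_2+\sqrt\mu$, so the loop has finite $\Lt$ gain with a bias. Moreover, \eqref{key} uses $\Delta$ only through the inequality $\|d\|_T\le\eta\|\lambda\|_T+c$. It therefore holds along any locally square integrable solution for a nonlinear uncertainty with this property, as suggested in \cite[Remark~3]{ZL}.
\end{remark}

\begin{remark}
The affine operator of \cite[Theorem~1]{ZL} is not needed, but such an operator is easily recovered. Take an additive uncertainty and a solution on $[0,\infty)$ with $v\in\Lt$. The first inequality in \eqref{key} does not use \eqref{hyp}, and it gives $\|w\|_2\le\gamma\|v\|_2+c$. If $v$ and $w$ are nonzero, put
\[
\Gamma(a)=\tau\frac{\langle v,a\rangle}{\|v\|_2^2}\,w+(1-\tau)w,\qquad
\tau=\min\Bigl\{1,\frac{\gamma\|v\|_2}{\|w\|_2}\Bigr\},
\]
and otherwise put $\Gamma\equiv w$. Then $\Gamma(v)=w$ and $\|\Gamma(a)\|_2\le\gamma\|a\|_2+c$ for all $a\in\Lt$. Like the operator in \cite{ZL}, $\Gamma$ depends on the solution. In the multiplicative case, replace $v$ by $(v,\lambda)$ and $\gamma$ by $\hat\gamma$.
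\end{remark}

\subsection{The Converse Statement}

The condition in Corollary~\ref{cor}(i) is not necessary for the event-triggered loop, as Section~\ref{ex1} shows. It becomes necessary when every signal $w$ obeying the gain bound is admitted, whether or not the samplers and $\Delta$ can produce it. This is a form of the classical converse of the small gain theorem \cite{ZD}. No other result of this paper depends on it.

\begin{proposition}\label{prop}
Let $\gamma>0$ and $r=0$, and regard $w$ in \eqref{cl} as a free, locally square integrable input. Then $K$ solves the $\gamma^{-1}$-suboptimal problem for $P_{add}$ if and only if $x,w\in\Lt$ for every solution of \eqref{cl} such that
\begin{equation}\label{cone}
\sup_T\bigl(\|w\|_T-\gamma\|v\|_T\bigr)<\infty .
\end{equation}
\end{proposition}

\begin{proof}
If $K$ solves the problem, then \eqref{cone} and Lemma~\ref{lem:gain} give $\|w\|_T\le\gamma\|M\|_\infty\|w\|_T+c$, so $w,x\in\Lt$.

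For the converse, the solutions with $w=0$ show that $A_{cl}$ is Hurwitz. Suppose that $\gamma|M(j\omega)a|\ge1$ for some $\omega\in[0,\infty]$ and some unit vector $a$, which can be taken real if $\omega\in\{0,\infty\}$. It suffices to find a solution that satisfies \eqref{cone} and has $w\notin\Lt$.

If $\omega<\infty$, take the steady-state solution for $w=\operatorname{Re}(ae^{j\omega t})$. Then $|w|^2-\gamma^2|v|^2$ is periodic with nonpositive mean, which gives \eqref{cone}.

If $\omega=\infty$, let $\phi=e^{-t}\sin e^t$ and $w=a\dot\phi=a(\cos e^t-\phi)\notin\Lt$. The signal $p=x-B_{cl}a\phi$ satisfies $\dot p=A_{cl}p+A_{cl}B_{cl}a\phi$, so $x\in\Lt$. Hence
$\|w\|_T\le\gamma\|D_{cl}w\|_T\le\gamma\|v\|_T+\gamma\|C_{cl}x\|_2$.
\end{proof}

\section{Extension to Dynamic Event-Triggered Mechanisms}\label{s5}

The dynamic mechanism of \cite{ZL}, modeled on \cite{Girard}, is
\begin{equation}\label{dyn}
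f=g-\chi,\qquad \dot\chi=-\beta\chi-\alpha g,\qquad g=|\bar\epsilon|^2-|\bar v|^2,
\end{equation}
with $\alpha,\beta,\chi(0)>0$. In this section $\bar\epsilon=\epsilon$, and $\bar v$ is as in \eqref{static}. Put $\kappa=\alpha+\beta$. The next lemma does not depend on how $\bar\epsilon$ and $\bar v$ are generated.

\begin{lemma}\label{lem:chi}
If $\bar\epsilon,\bar v$ are square integrable on $[0,T]$ and $f\le0$ almost everywhere there, then
\[
\chi(T)\ge\chi(0)e^{-\kappa T},\qquad
\|\bar\epsilon\|_T^2\le\|\bar v\|_T^2+\chi(0)/\kappa .
\]
\end{lemma}

\begin{proof}
Since $g\le\chi$, we have $-\kappa\chi\le\dot\chi\le-\kappa g$. The left inequality gives the first claim. The right one then gives $\kappa\int_0^Tg\,dt\le\chi(0)-\chi(T)\le\chi(0)$.
\end{proof}

\begin{theorem}\label{thm:dyn}
Theorem~\ref{thm:main} and Corollary~\ref{cor} remain true when the triggering function \eqref{static} is replaced by \eqref{dyn} with $\bar\epsilon=\epsilon$.
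\end{theorem}

\begin{proof}
Only (a)--(c) need to be checked. Since $f<0$ between events, Lemma~\ref{lem:chi} applies. Its second inequality gives (b). Its first gives $f\le-\chi<0$ after each update, which is (a). It also gives $m_i^2\ge\chi(t_{i+1})\ge\chi(0)e^{-\kappa t_\infty}$, which proves (c).
\end{proof}

\section{IQC-Based Event-Triggered Mechanisms}\label{s6}

The mechanism of \cite[Algorithm~3]{ZL} is \eqref{dyn} with the filtered signals $\bar v=G_1(s)v$ and $\bar\epsilon=G_2(s)^{-1}\epsilon$. Both $G_1$ and $G_2$ are realized with Hurwitz state matrices, $\|G_2\|_\infty\le1$, and the feedthrough matrix $D_2$ of $G_2$ is invertible. The second filter can be written as
\begin{equation}\label{filter}
\dot q=A_2q+B_2\bar\epsilon,\qquad \epsilon=C_2q+D_2\bar\epsilon .
\end{equation}
Condition \eqref{hyp} is now read with the transfer matrix $G_1(s)$. The algorithm in \cite{ZL} concerns additive uncertainties and ensures that $A_{cl}$ is Hurwitz and $(\|G_1\|_\infty^2+\eta^2)\|M\|_\infty^2<1$. This implies \eqref{hyp}.

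An update leaves $\bar\epsilon=-D_2^{-1}C_2q$, which need not be small. We therefore also consider the variant in which $q$ is reset to zero at every event, including $t_0$.

\begin{theorem}\label{thm:iqc}
Let the uncertainty be admissible and either additive or multiplicative. Use the IQC-based mechanism, and assume \eqref{hyp}.
\begin{itemize}
\item[(i)] With or without the reset of $q$, every solution with $t_\infty=\infty$ is stable.
\item[(ii)] With the reset of $q$, the loop is robustly stabilized. In particular, this holds for the unmodified mechanism if $G_2$ is a constant matrix and has no state.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{filter}, $\epsilon$ is the output of $G_2$ for the input $\bar\epsilon$. Without the reset, Lemma~\ref{lem:gain} gives $\|\epsilon\|_T\le\|\bar\epsilon\|_T+c$. With the reset, apply the lemma with zero initial state on each inter-event interval and add the squares, to get $\|\epsilon\|_T\le\|\bar\epsilon\|_T$. In both cases Lemma~\ref{lem:chi} yields (b). The series connection of \eqref{cl} and $G_1$ has a Hurwitz state matrix, so Steps 1 and 3 of the proof of Theorem~\ref{thm:main} apply. This proves (i).

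For (ii), it remains to check (a) and (c). After an update $\bar\epsilon=0$, so $f\le-\chi<0$, which is (a). Suppose that $t_\infty<\infty$. On $[t_i,t_{i+1}]$, the signal $\bar\epsilon$ is the zero-state response of $G_2^{-1}$ to an input bounded by $m_i$, over a time of at most $t_\infty$. Whether or not $G_2^{-1}$ is stable, it follows that $|\bar\epsilon|\le Lm_i$ with $L$ independent of $i$. Hence $L^2m_i^2\ge\chi(t_{i+1})\ge\chi(0)e^{-\kappa t_\infty}$, which proves (c).
\end{proof}

\begin{remark}
Along a stable solution $\bar v,\bar\epsilon\in\Lt$, so $g$ is integrable. By variation of constants, $\chi$ and the filter states also tend to zero.
\end{remark}

\section{Counterexamples}\label{s7}

Both examples use $A=-1$ and $B=C=1$, so that the nominal plant is $P_0=1/(s+1)$. The uncertainty is additive with $\eta=1/2$. For a constant controller $K$,
\[
A_{cl}=K-1,\qquad M=\frac1{1-KP_0}\begin{bmatrix}1&P_0&1\\ K&1&K\end{bmatrix}.
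\]
For $K=0$, the entries of $M(j\omega)M(j\omega)^*$ are bounded in modulus by those of $\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$. In that case $\|M\|_\infty^2\le2+\sqrt2$.

\subsection{The $H_\infty$ condition is not necessary}\label{ex1}

Use \eqref{static} with $\Omega_1=\Omega_2=1/100$, so that $\gamma^2=0.26$. Since $0.26(2+\sqrt2)<1$, the $\gamma^{-1}$-suboptimal problem is solvable, namely by $K=0$.

Now take $K=-1$. The matrix $M(\infty)$ maps $(1,0,1)$ to $(2,-2)$. Thus $\gamma^2\|M\|_\infty^2\ge0.26\cdot4>1$, and this controller does not solve the problem. However, $A_{cl}=-2$ and $1/(1+P_0)=(s+1)/(s+2)$, so every entry of $M(j\omega)$ has modulus at most $1$. Therefore
\[
\theta^2\le\frac{6}{100}+\frac34<1,
\]
and by Theorem~\ref{thm:main} the loop is robustly stabilized. The ``only if'' part of \cite[Theorem~2]{ZL} is thus false.

\subsection{Zeno behavior without the reset}

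Take $K=0$, $G_1=0$, $G_2=\frac{s+1}{s+3}I$, $\beta=3$ and any $\alpha,\chi(0)>0$. These choices are allowed by \cite[Algorithm~3]{ZL}, because $\|G_2\|_\infty=1$ and $\eta^2\|M\|_\infty^2\le(2+\sqrt2)/4<1$. Let $\Delta=0$, $r=0$, $x_p(0)=1$ and $q(0)=0$. Suppose that $t_\infty=\infty$ for the mechanism without the reset.

Here $\hat u=u=0$ and $y=e^{-t}$. Hence $\epsilon_u=0$, and $\epsilon_y=e^{-t_i}-e^{-t}$ is positive between events. Since $G_2^{-1}=(1+\frac2{s+1})I$, we have $\bar\epsilon=(\epsilon_y+p,0)$, where $\dot p=-p+2\epsilon_y$ and $p(0)=0$. It follows that $p(1)>0$ and $p(t)\ge p(1)e^{1-t}$ for $t\ge1$. Also $g\ge p^2\ge0$, so $\chi(t)\le\chi(0)e^{-3t}$. Consequently
\[
f(t)\ge p(1)^2e^{2-2t}-\chi(0)e^{-3t}>0
\]
for all large $t$. This contradicts $f<0$ between events. The solution therefore exhibits Zeno behavior, and the reset cannot be dropped from Theorem~\ref{thm:iqc}(ii).

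\section{Conclusion}\label{s8}

For linear plants with stable, rational, norm-bounded additive or multiplicative uncertainties, the sufficiency of the $H_\infty$ design of \cite{ZL} follows from the finite-horizon inequality \eqref{key} and the increment formula \eqref{incr}. The same argument covers static and dynamic triggering, and IQC-based triggering when the error filter is reset at each event. The $H_\infty$ condition is exact for the gain constraint \eqref{cone}, but it is not necessary for the event-triggered loop. An exact condition for that loop is not obtained here.

\end{document}
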